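# Nonconvex Sparse Optimization within a Logarithmic Factor of the Worst-Case Relaxation Gap via Randomized Reweighted Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a global optimality bound for a randomized iteratively reweighted algorithm. The objective is a closed convex function, which may encode arbitrary convex constraints, plus separable lower semicontinuous penalties with values in $[0,1]$. The domain is a product of compact convex sets of total dimension $n$. Let $\Gamma$ be the largest gap between such a problem and its convex relaxation, over all penalties and subdomains. After $O(\log(n/\tau))$ convex subproblems, the expected objective exceeds the global minimum by $O((\Gamma+\tau)\log(n/\tau))$. Here the penalties are evaluated within relative distance $\tau$ of the feasible output, a provision that can be dropped for Hölder penalties such as $\ell_p$. No algorithm making at most $e^{\sqrt n}$ first-order oracle calls can improve the logarithm by more than a factor $O(\log\log n)$, and for a refined gap its order is optimal. For network power minimization in a cloud radio access network with $K$ users, $O(\log 2K)$ cone programs give exactly feasible beamformers whose expected excess power is at most that of $O(K\log 2K)$ radio heads. The mixed $\ell_1/\ell_2$ solution can use order $K^2$ unnecessary heads.

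## 1 Introduction

Iterative reweighting replaces a nonconvex sparse optimization problem by a sequence of weighted convex ones [7, 10]. H. Wang, F. Zhang, Y. Shi and Y. Hu [22] formulated the Adaptively Iterative Reweighted (AIR) algorithm for a broad class of group penalties under a general convex set constraint. In their beamforming experiments it finds sparser solutions than the convex relaxation does. Their analysis, like the later work [21], concerns stationarity. It leaves open how far the objective value is from the global minimum.

Recovery theorems [10, 14] address this question when the constraints are linear measurements of a sparse signal and the matrix is suitable. A design problem such as beamforming has no hidden signal, and its constraints are curved. Two other lines of work apply to arbitrary data.

First, J.-P. Aubin and I. Ekeland [2] used the Shapley–Folkman lemma to bound the gap between a separable problem and its convex relaxation. M. Udell and S. Boyd [20] showed that with $K$ linear constraints the gap is at most the nonconvexity of $K$ terms, and that a random linear objective finds a point attaining this bound. Further algorithms and bounds are given in [1, 5, 6, 11]. Each algorithm is built from the proof of one particular gap estimate.

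Second, in discrepancy theory N. Bansal [4] showed that if all restrictions of a set system have good colorings, then a nearly as good coloring can be computed. D. Dadush *et al.* [9] proved this for every norm, with a loss of $O(\log n)$. R. Eldan and M. Singh [13] obtained partial colorings from random linear objectives. These are the closest antecedents of our result, and they concern norms and symmetric convex bodies.

In this paper we prove such a principle for an arbitrary convex function with hard constraints, and we show that reweighting realizes it. Our algorithm differs from AIR in two ways. It gradually imposes an auxiliary $\ell_{1/2}$ penalty on the convex relaxation, and it multiplies each weight by $1\pm\frac1{16}$ at random. The contributions are as follows.

- For bounded penalties on compact domains, logarithmically many subproblems attain the worst-case gap $\Gamma$ up to a logarithmic factor and a tolerance $\tau$ (Theorem 1). Thus every upper bound on $\Gamma$, constructive or not, is a guarantee for the same algorithm. The theorem also holds with a smaller quantity $\Delta\le\Gamma$. It needs no smoothness or constraint qualification.
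- In the first-order oracle model, the factor $\log n$ is necessary for $\Delta$, and $\log n/\log\log n$ is necessary for $\Gamma$. This holds already for the $\ell_{1/2}$ penalty on a cube (Theorem 2).
- For beamforming with $K$ single-antenna users and a power limit at each radio head, we prove $\Delta\le3K$, whereas dimension counting gives order $K^2$. This yields an additive error of $O(K\log 2K)$ heads for all channels (Theorem 3). The optimality of group sparse beamforming was raised as an open question in [19], and we know of no earlier guarantee of this order.

The bounds are additive. They are informative when the gap is small compared with the objective, and they do not assert exact recovery.

### 1.1 Organization

In §2 we state the problem and define the gaps. The algorithm is described in §3. The upper and lower bounds are proved in §4. Beamforming is treated in §5, and §6 concludes.

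### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbb I(\cdot)$ for the indicator of a statement, and lsc for lower semicontinuous. *Random signs* are independent and uniform on $\{-1,1\}$.

Let $q$ be bounded and lsc on a compact convex set $S\subset\mathbb R^k$. Its convex envelope $\check q$ is its largest convex minorant, and its nonconvexity is
$$e(q):=\sup_S\,(q-\check q).$$
The envelope is lsc. For every $s\in S$ there are $v_0,\dots,v_k\in S$ and a probability vector $y$ such that [12, Ch. IX]
$$s=\sum_jy_jv_j,\qquad \check q(s)=\sum_jy_jq(v_j).\tag{1}$$
When $k=1$, it follows that $s$ lies in a possibly degenerate interval on which $\check q$ is affine, and at whose endpoints $\check q=q$.

## 2 Problem Statement and its applications

### 2.1 Problem Statements

We consider
$$J^*:=\min_{t\in D}\ J_0(t),\qquad J_0(t):=g(t)+\sum_{i=1}^mr_i(t_i),\qquad D=D_1\times\dots\times D_m.\tag{2}$$

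**Assumption 1.**

(i) Each $D_i\subset\mathbb R^{n_i}$ is compact and convex, and $n=\sum_in_i$.

(ii) The function $g:D\to\mathbb R\cup\{+\infty\}$ is convex, lsc and finite somewhere.

(iii) Each $r_i:D_i\to[0,1]$ is lsc.

This assumption is in force throughout. For bounded penalties, the range $[0,1]$ only fixes the unit in which errors are measured. A point is *feasible* if $g$ is finite there. The convex relaxation of (2) has value
$$J_{\rm rel}:=\min_D\Big[g+\sum_i\check r_i\Big]\le J^*.$$

### 2.2 Sparsity-inducing Functions

The model of [22] is
$$\min_{x\in X}\ f(x)+\sum_{i=1}^mr_i(c_i(x_i)),\tag{3}$$
where $x_i$ is a group of variables, $f$ and $c_i$ are continuous and convex, and $r_i$ is nondecreasing. Suppose that $X$ is nonempty, compact and convex, and that $0\le c_i\le u_i$ on $X$. After scaling, (3) is the instance of (2) with $n=m$, $D_i=[0,u_i]$ and
$$g(t)=\min\{f(x): x\in X,\ c_i(x_i)\le t_i\text{ for all }i\}.\tag{4}$$
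Any $x$ attaining $g(t)$ has objective at most $J_0(t)$. This covers the $\ell_p$, logarithmic, exponential, fractional, arctangent, SCAD and MCP penalties, as well as $\ell_0$.

### 2.3 Problem Analysis

The gap $J^*-J_{\rm rel}$ of a single instance is too demanding a benchmark. For example, let $g$ be the indicator of the linear relaxation of a satisfiable 3-SAT formula, and let $r_i(t)=\min\{t,1-t\}$ on $[0,1]$. The gap is zero, yet any point with objective below $1/3$ rounds to a satisfying assignment. We therefore fix $g$ and let the penalties vary, as the bounds of [2, 20] do.

**Definition 1.** A *test family* consists of compact convex sets $S_i\subset D_i$ and lsc functions $q_i:S_i\to[0,1]$, such that $S=\prod_iS_i$ contains a feasible point. Put
$$\operatorname{gap}(q):=\min_S\Big[g+\sum_iq_i\Big]-\min_S\Big[g+\sum_i\check q_i\Big].$$
The *worst-case gap* and the *reduced gap* are
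$$\Gamma:=\sup_q\ \operatorname{gap}(q),\qquad \Delta:=\sup_q\Big[\operatorname{gap}(q)-\frac12\sum_ie(q_i)\Big].$$

Clearly $0\le\Delta\le\Gamma$. The number $\Gamma$ is the best gap bound valid for all test families. If $g$ is the indicator of $K$ linear constraints, then $\Gamma\le K$ by [20, Theorem 1]. Since $\operatorname{gap}(q)\le\sum_ie(q_i)$ always holds, $\Delta$ is the additive cost of halving this trivial estimate.

## 3 Randomized Adaptively Iterative Reweighted Algorithm

### 3.1 Smoothing Method

Let $\bar t$ solve the relaxation. Decompose each block as in (1):
$$\bar t_i=\sum_{j=0}^{\nu_i}y^0_{ij}v_{ij},\qquad \check r_i(\bar t_i)=\sum_{j=0}^{\nu_i}y^0_{ij}r_i(v_{ij}),\qquad \nu_i\le n_i.\tag{5}$$
We assume that this decomposition is available. For a concave penalty on an interval, the points $v_{ij}$ are the two endpoints.

Let $Y_i$ be the probability simplex in $\mathbb R^{\nu_i+1}$, and let $Y=\prod_iY_i$. For $y\in Y$ define
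$$t_i(y_i):=\sum_jy_{ij}v_{ij},\qquad G(y):=g(t(y))+\sum_{i,j}y_{ij}r_i(v_{ij}).$$
The function $G$ is convex and lsc, and $\min_YG=G(y^0)=J_{\rm rel}$.

Fix $\tau\in(0,\frac12]$, and put $\nu:=\max\{1,\sum_i\nu_i\}\le n$ and $\lambda:=\tau/\nu$. For a relaxation parameter $\epsilon>0$, let
$$\phi(s;\epsilon):=\lambda\sqrt{1+s/\epsilon}.$$
Let $j(i)$ index a largest entry of $y_i$. We penalize the other entries:
$$\Phi_i(y_i;\epsilon):=\min\Big\{1,\sum_{j\ne j(i)}\phi(y_{ij};\epsilon)\Big\},\qquad J(y;\epsilon):=G(y)+\sum_i\Phi_i(y_i;\epsilon).$$
Omitting any other index in place of $j(i)$ can only increase the sum. We call block $i$ *open* if $\Phi_i(y_i;\epsilon)<1$.

**Lemma 1.** *Let $y\in Y$, $t=t(y)$ and $0<\epsilon\le\tau\lambda^2$. Put $\hat t_i=v_{i,j(i)}$ for open blocks and $\hat t_i=t_i$ otherwise. Then $\|t_i-\hat t_i\|\le\tau\operatorname{diam}D_i$ for all $i$, and*
$$g(t)+\sum_ir_i(\hat t_i)\le J(y;\epsilon).$$

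*Proof.* If $i$ is not open, then $r_i(\hat t_i)\le1=\Phi_i$. If $i$ is open, the bound $\phi(s;\epsilon)\ge\sqrt{s/\tau}$ gives
$$s_i:=\sum_{j\ne j(i)}y_{ij}\le\Big(\sum_{j\ne j(i)}\sqrt{y_{ij}}\Big)^2\le\tau\Phi_i^2\le\min\{\tau,\Phi_i\}.$$
Moreover, $\|t_i-\hat t_i\|\le s_i\operatorname{diam}D_i$ and $r_i(\hat t_i)\le\sum_jy_{ij}r_i(v_{ij})+s_i$. Summing over the blocks completes the proof. ∎

### 3.2 The Algorithm

Set $\sigma:=1/16$ and $T:=\lceil1000\ln(\nu/\tau)\rceil$. The constants have not been optimized.

**Algorithm 1 (Randomized AIR).**

1. *(Initialization)* Solve the relaxation and compute (5). Set $\epsilon^0=1$ and $k=0$.
2. *(Reweighting)* Let $\mathcal A^k$ be the set of pairs $a=(i,j)$ such that, at $(y^k,\epsilon^k)$, block $i$ is open and $j\ne j(i)$. Draw fresh random signs $\xi_a$ and set
$$w_a^k=(1+\sigma\xi_a)\,\phi'(y_a^k;\epsilon^k),\qquad a\in\mathcal A^k.$$
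3. *(Subproblem solution)* Compute
$$y^{k+1}\in\arg\min_{y\in Y}\ G(y)+\sum_{a\in\mathcal A^k}w^k_ay_a.$$
4. Set $\epsilon^{k+1}=0.997\,\epsilon^k$ and $k\leftarrow k+1$. If $k<T$, go to Step 2.
5. Return the points $t,\hat t$ that Lemma 1 associates with $(y^T,\epsilon^T)$.

The subproblems have solutions by compactness, and every $t(y^k)$ is feasible. The algorithm does not use $\Gamma$ or $\Delta$.

For (3) with concave $r_i$ and $r_i(0)=0$, eliminating $y$ turns Step 3 into
$$\min_{x\in X}\ f(x)+\sum_i\frac{(r_i(u_i)\pm w_i^k)_+}{u_i}\,c_i(x_i).$$
The sign is positive when the larger entry of $y_i^k$ belongs to the endpoint $0$, and $w_i^k=0$ if block $i$ is not open. So each iteration solves a weighted problem of the same form as in [22].

## 4 Convergence analysis

### 4.1 The Effect of Random Weights

We first transfer the definition of $\Delta$ to the variables $y$.

**Lemma 2.** *Let $W_i\subset Y_i$ be compact and convex. Let $\psi_i$ be continuous on $W_i$ with $\max\psi_i-\min\psi_i\le1$. If $y\in W:=\prod_iW_i$ and $t(y)$ is feasible, then*
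$$\min_{z\in W}\Big[g(t(z))+\sum_i\psi_i(z_i)\Big]\le g(t(y))+\sum_i\Big[\check\psi_i(y_i)+\frac12e(\psi_i)\Big]+\Delta.$$

*Proof.* After adding constants we may assume $0\le\psi_i\le1$. On $S_i=t_i(W_i)$ define
$$q_i(s):=\min\{\psi_i(z):z\in W_i,\ t_i(z)=s\}.$$
These functions are lsc by compactness, so they form a test family. The left side of the claim equals $\min_S[g+\sum_iq_i]$.

The same formula applied to $\check\psi_i$ defines a convex function $p_i$ with $p_i\le q_i\le p_i+e(\psi_i)$. Hence $e(q_i)\le e(\psi_i)$. Also, $\check q_i\circ t_i$ is a convex minorant of $\psi_i$, so $\check q_i(t_i(y_i))\le\check\psi_i(y_i)$. Now apply Definition 1, and bound the relaxed minimum by its objective at $t(y)$. ∎

The next lemma is a case of the contraction principle [15, Theorem 4.12]. We include its standard proof.

**Lemma 3.** *Let $M$ be a real function, bounded below, on a nonempty set. Let $b_a$ be finitely many bounded functions on that set. For random signs $\xi_a$,*
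$$\mathbb E\inf\Big[M+\sum_a\xi_ab_a\Big]\le\mathbb E\inf\Big[M+\sum_a\xi_a|b_a|\Big].$$

*Proof.* By conditioning on the other signs and replacing one function at a time, it suffices to treat a single $b$. For all $z,z'$,
$$\begin{aligned}M(z)+|b(z)|+M(z')-|b(z')|&\ge M(z)+M(z')-|b(z)-b(z')|\\&\ge\inf(M+b)+\inf(M-b).\end{aligned}$$
Take the infimum over $z,z'$ and divide by two. ∎

Thus a random linear perturbation lowers the minimum, on average, at least as much as a random nonconvex one. The nonconvex perturbation is separable, so Lemma 2 controls it.

Fix an iteration and condition on the past. Write $y=y^k$, $\epsilon=\epsilon^k$ and $\mathcal A=\mathcal A^k$, and let $\mathcal A_i$ be the part of $\mathcal A$ in block $i$. Put
$$\alpha_a:=\phi(y_a;\epsilon),\qquad \bar w_a:=\phi'(y_a;\epsilon)=\frac{\alpha_a}{2(y_a+\epsilon)},$$
$$Q(\xi):=\min_{z\in Y}\Big[G(z)+\sum_{a\in\mathcal A}(1+\sigma\xi_a)\bar w_a(z_a-y_a)\Big].$$
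This minimum is attained at $y^{k+1}$.

**Lemma 4.** *It holds that*
$$\mathbb E\,Q(\xi)\le G(y)-\frac\sigma8\sum_{a\in\mathcal A}\bar w_ay_a+\Delta.$$

*Proof.* For fixed $\xi$ define
$$\psi_i(z_i):=\sum_jz_{ij}r_i(v_{ij})+\sum_{a\in\mathcal A_i}\bar w_a\big(z_a-y_a+\sigma\xi_a|z_a-y_a|\big),$$
$$W_i:=\{z_i\in Y_i:\ |z_{ij}-y_{ij}|\le y_{ij}/2\text{ for all }j\}.$$
Apply Lemma 3 on $\{G<\infty\}$ with $b_a(z)=\sigma\bar w_a(z_a-y_a)$, and then restrict the minimization to $W$. This gives
$$\mathbb E\,Q(\xi)\le\mathbb E\min_{z\in W}\Big[g(t(z))+\sum_i\psi_i(z_i)\Big].\tag{6}$$
Let $F_i=\{a\in\mathcal A_i:\xi_a=-1\}$ and $h_i=\frac\sigma2\sum_{a\in F_i}\bar w_ay_a$. We check three properties of $\psi_i$ on $W_i$.

*Oscillation.* The difference of two points of $W_i$ has sum zero and $\ell_1$ norm at most one. So the first sum in $\psi_i$ varies by at most $\frac12$. The term indexed by $a$ is increasing in $z_a$ and varies by at most $\bar w_ay_a\le\alpha_a/2$. Since $\sum_{a\in\mathcal A_i}\alpha_a<1$, the total oscillation is at most one.

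*Nonconvexity.* The function $\psi_i$ is a convex function plus $-\sigma\sum_{a\in F_i}\bar w_a|z_a-y_a|$. The latter takes values in $[-h_i,0]$, so $e(\psi_i)\le h_i$.

*Envelope.* Choose signs $s_a$, $a\in F_i$, one at a time, each opposing the current partial sum of the $s_ay_a$. Since $y_{i,j(i)}$ is a largest entry, this gives $|\sum_{F_i}s_ay_a|\le y_{i,j(i)}$. Let $\delta$ have entries $s_ay_a/2$ on $F_i$, the entry $-\sum_{F_i}s_ay_a/2$ at $j(i)$, and zeros elsewhere. Then $y_i\pm\delta\in W_i$, and
$$\check\psi_i(y_i)\le\tfrac12\psi_i(y_i+\delta)+\tfrac12\psi_i(y_i-\delta)=\sum_jy_{ij}r_i(v_{ij})-h_i.$$

By Lemma 2, the minimum in (6) is at most $G(y)-\frac12\sum_ih_i+\Delta$. Finally, $\mathbb E\sum_ih_i=\frac\sigma4\sum_a\bar w_ay_a$. ∎

### 4.2 Global Error Bound

The gain in Lemma 4 is of first order in $\sigma$. The loss from using perturbed weights is only of second order. The difference pays for decreasing $\epsilon$.

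**Lemma 5.** *Conditionally on the past,*
$$\mathbb E\,J(y^{k+1};\epsilon^{k+1})\le J(y^k;\epsilon^k)+\Delta+\tau/256.$$

*Proof.* Put $\beta=1/0.997$ and $\omega_a=1+\sigma\xi_a$. For $s\ge0$ and $u=(s+\epsilon)/(y_a+\epsilon)$, the arithmetic–geometric mean inequality gives
$$\phi(s;\epsilon/\beta)\le\alpha_a\sqrt{\beta u}\le\frac{\alpha_a}2\Big(\omega_au+\frac\beta{\omega_a}\Big)=\omega_a\bar w_a(s-y_a)+\frac{\alpha_a}2\Big(\omega_a+\frac\beta{\omega_a}\Big).$$
For a block that is open at $(y,\epsilon)$, bound its new penalty by omitting the old index $j(i)$. For each of the remaining $m_0$ blocks, bound it by one. We obtain
$$J(y^{k+1};\epsilon^{k+1})\le Q(\xi)+\sum_{a\in\mathcal A}\frac{\alpha_a}2\Big(\omega_a+\frac\beta{\omega_a}\Big)+m_0.$$
We have $\mathbb E\,\omega_a=1$, $\mathbb E\,\omega_a^{-1}=(1-\sigma^2)^{-1}$ and
$$\beta<\frac{32895}{32768}=\Big(1+\frac\sigma8\Big)(1-\sigma^2).$$
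So the sum has expectation at most $(1+\sigma/16)\sum_a\alpha_a$. Since $J(y;\epsilon)=G(y)+\sum_a\alpha_a+m_0$, Lemma 4 yields
$$\mathbb E\,J(y^{k+1};\epsilon^{k+1})\le J(y;\epsilon)+\Delta+\frac\sigma{16}\sum_{a\in\mathcal A}(\alpha_a-2\bar w_ay_a).$$
Each summand equals $\lambda\sqrt{\epsilon/(y_a+\epsilon)}\le\lambda$, and $|\mathcal A|\lambda\le\tau$. ∎

We can now prove the main result.

**Theorem 1.** *Suppose Assumption 1 holds and $\tau\in(0,\frac12]$. Algorithm 1 solves the relaxation and $T\le\lceil1000\ln(n/\tau)\rceil$ convex subproblems. It returns a feasible $t$ and a point $\hat t\in D$ with $\|t_i-\hat t_i\|\le\tau\operatorname{diam}D_i$ for all $i$, such that*
$$\mathbb E\Big[g(t)+\sum_ir_i(\hat t_i)\Big]\le J_{\rm rel}+T(\Delta+\tau)\le J^*+T(\Gamma+\tau).$$

*Proof.* Initially $J(y^0;1)\le J_{\rm rel}+\sqrt2\,\nu\lambda\le J_{\rm rel}+2\tau$. Summing Lemma 5 and using $T\ge3$ gives
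$$\mathbb E\,J(y^T;\epsilon^T)\le J_{\rm rel}+2\tau+T(\Delta+\tau/256)\le J_{\rm rel}+T(\Delta+\tau).$$
Moreover, $\epsilon^T\le e^{-0.003T}\le(\tau/\nu)^3\le\tau\lambda^2$, so Lemma 1 applies. ∎

For the $\ell_0$ penalty in (3), the theorem bounds $f(x)$ plus the number of groups with $c_i(x_i)>\tau u_i$. For the other penalties listed in §2.2, no threshold is needed.

**Corollary 1.** *Suppose also that $|r_i(s)-r_i(s')|\le C(\|s-s'\|/\operatorname{diam}D_i)^p$ for some $C\ge1$ and $0<p\le1$. Given $\delta\in(0,\frac12]$, take $\tau=(\delta/(Cm))^{1/p}$. Then $T=O(p^{-1}\log(Cn/\delta))$ and*
$$\mathbb E\,J_0(t)\le J_{\rm rel}+T(\Delta+2\delta).$$

*Proof.* We have $\tau\le\delta$, and replacing $\hat t$ by $t$ costs at most $mC\tau^p=\delta$. ∎

**Remark 1.** If the relaxation and the subproblems are solved feasibly with objective error $\eta$, the same proof applies with an extra term $(T+1)\eta$. Also, $J(y^T;\epsilon^T)-J_{\rm rel}$ is nonnegative. By Markov's inequality, the best of $N$ independent runs is therefore within $2T(\Delta+\tau)$ of $J_{\rm rel}$ with probability at least $1-2^{-N}$.

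### 4.3 Necessity of the Logarithm

Consider the following case of (3), in which $n=m$:
$$\min_{x\in[0,1]^m}\ f(x)+\sum_i\sqrt{x_i}.\tag{7}$$
A *first-order oracle* returns $f(x)$ and one subgradient at a query point $x$ of the cube.

**Theorem 2.** *Let $m$ be sufficiently large, and consider any randomized algorithm for (7) that makes at most $e^{\sqrt m}$ oracle calls. There are a convex $f$, which is $2$-Lipschitz in the $\ell_1$ norm, and a first-order oracle for it, such that*
$$\Delta\le5,\qquad\Gamma\le\ln\ln m+7,$$
*and with probability at least $0.9$ the output has objective at least $J^*+\frac13\ln m$.*

*Proof.* **Construction.** Put $A=\sqrt m$, $\Lambda=2\ln m$ and $d(x)=\sum_i\min\{x_i,1-x_i\}$. Give the vertices $v\in\{0,1\}^m$ independent values $R(v)$ with $\mathbb P(R(v)>s)=e^{-\Lambda s}$ for $s\ge0$.

Call an affine function $\ell$ *admissible* if $\|\nabla\ell\|_\infty\le1$, $\ell\ge A+d$ on the cube, and $\ell(v)\ge R(v)$ at every vertex. Large constants are admissible. Let $U$ be the infimum of all admissible functions. It is concave and $1$-Lipschitz in $\ell_1$, and it satisfies $U\ge A+d$ and $U(v)\ge R(v)$. Define
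$$f(x):=-\ln U(x)-\sum_ix_i.$$
This function is convex, $2$-Lipschitz and nonincreasing in each variable. Hence (4) gives $g=f$.

Let $\mathcal E$ be the event that every face of the cube of dimension $k\ge A/32$ has a vertex with $R(v)\ge k/(2\Lambda)$. A given face fails with probability
$$(1-e^{-k/2})^{2^k}\le\exp(-1.2^k).$$
There are $3^m$ faces, so $\mathbb P(\mathcal E)\to1$.

**The large values are hidden.** For a vertex $v$, the function $\ell_v(x)=A+\|x-v\|_1$ is affine on the cube. It fails to be admissible with probability at most
$$\sum_{v'}e^{-\Lambda(A+\|v'-v\|_1)}=e^{-\Lambda A}(1+m^{-2})^m\le2e^{-\Lambda A}.$$
Let $v$ be the vertex nearest to $x$, with ties broken by a fixed rule. If $\ell_v$ is admissible, then $U(x)=\ell_v(x)=A+d(x)$ and $U\le\ell_v$ everywhere. The value and gradient of $-\ln\ell_v-\sum_ix_i$ at $x$ are then a valid oracle answer. Our oracle gives this *default* answer whenever $\ell_v$ is admissible.

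Default answers do not depend on $R$. Fix the algorithm's random choices and run it on default answers. This determines at most $e^{\sqrt m}+1$ points, including the output. With probability $1-o(1)$, all the corresponding $\ell_v$ are admissible, and the true run coincides with this one. Since $\sqrt s-s\ge0.4\min\{s,1-s\}$ on $[0,1]$, the output $x$ then has objective at least
$$-\ln(A+d(x))+0.4\,d(x)\ge-\ln A.$$
On $\mathcal E$, some vertex has objective at most $-\ln(m/(2\Lambda))$. The difference is at least $\ln(\sqrt m/(4\ln m))\ge\frac13\ln m$. By averaging, there is a fixed $R\in\mathcal E$ for which this happens with probability at least $0.9$.

**The gaps are small.** Fix this $R$ and a test family $q$, and let $x$ solve the relaxed test problem. By (1), there are random variables $Z_i\in S_i$ with $\mathbb EZ_i=x_i$ and $\mathbb Eq_i(Z_i)=\check q_i(x_i)$. Write $u=U(x)\ge A$. For every joint law of the $Z_i$,
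$$\operatorname{gap}(q)\le\mathbb E\ln\frac u{U(Z)}.\tag{8}$$
Since $U\ge1$ and $m$ is large, for any $\kappa\ge1$ we have
$$\mathbb P\big(U(Z)<u/\kappa\big)\le32/u\quad\Longrightarrow\quad\mathbb E\ln\frac u{U(Z)}\le\ln\kappa+1.\tag{9}$$

Suppose first that $d(x)\le u/8$, and take the $Z_i$ independent. Then $\|Z-x\|_1$ has mean and variance at most $2d(x)\le u/4$. By Chebyshev's inequality it exceeds $u/2$ with probability at most $4/u$. As $U$ is $1$-Lipschitz, (9) applies with $\kappa=2$, which suffices for both bounds.

Now suppose that $d(x)>u/8$. Let $Z'$ be any random point of the cube with independent coordinates and $\mu:=\mathbb E\,d(Z')\ge d(x)/2$. Then $\operatorname{Var}d(Z')\le\mu/2$ and $\mu>u/16$, so
$$\mathbb P\big(U(Z')<u/32\big)\le\mathbb P\big(d(Z')<\mu/2\big)\le2/\mu\le32/u.\tag{10}$$

To bound $\Delta$, independently let $Z_i'$ equal $x_i$ or a copy of $Z_i$, each with probability $\frac12$. Then $\mathbb EZ'=x$ and $\mathbb Eq_i(Z_i')\le\check q_i(x_i)+\frac12e(q_i)$, and (10) applies. Using $Z'$ as in (8) and (9) gives
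$$\operatorname{gap}(q)-\tfrac12\sum_ie(q_i)\le\ln32+1<5.$$

To bound $\Gamma$, note that (8)–(10) settle the case $\mathbb E\,d(Z)\ge d(x)/2$. Otherwise put $B_i=\mathbb I(Z_i>\frac12)$ and $s=\mathbb EB$. Since $\|Z-B\|_1=d(Z)$, we have
$$d(s)\ge d(x)-\mathbb E\,d(Z)>u/16.$$
Thus $k:=\lfloor d(s)\rfloor\ge u/32\ge A/32$.

We claim that $s$ lies in the convex hull of $\mathcal V=\{v:R(v)\ge k/(2\Lambda)\}$. Given $w\in\mathbb R^m$, let $v^0$ be a vertex minimizing $\langle w,\cdot\rangle$, and let $I$ index the $k$ smallest $|w_i|$. Then
$$\langle w,s-v^0\rangle\ge\sum_i|w_i|\min\{s_i,1-s_i\}\ge\sum_{i\in I}|w_i|.$$
The face through $v^0$ with free coordinates $I$ contains some $v\in\mathcal V$, and this $v$ satisfies $\langle w,v\rangle\le\langle w,s\rangle$. The claim follows by separation.

We may therefore draw $B$ from $\mathcal V$ with mean $s$, and then draw each $Z_i$ from its conditional law given $B_i$. This preserves the law of each $Z_i$, and
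$$U(Z)\ge\max\{d(Z),\,R(B)-d(Z)\}\ge\frac k{4\Lambda}\ge\frac u{128\Lambda}.$$
By (8), $\operatorname{gap}(q)\le\ln(256\ln m)\le\ln\ln m+7$. ∎

On these instances the weights of Algorithm 1 are polynomially bounded, so the subgradient method solves its subproblems with polynomially many oracle calls. Corollary 1 and Remark 1 then give error $O(\log m)$, matching Theorem 2.

## 5 Group Sparse Beamforming

We now treat the network power problem of [18], which motivates the group sparse experiments in [22]. There are $K$ single-antenna users and $L$ remote radio heads (RRHs). RRH $l$ has channel matrix $H_l\in\mathbb C^{K\times N_l}$ and beamforming matrix $V_l\in\mathbb C^{N_l\times K}$. The problem is
$$\min_V\ \sum_{l=1}^L\Big(\rho_l\,\mathbb I(V_l\ne0)+\frac{\|V_l\|^2}{\eta_l}\Big)\quad\text{s.t.}\quad B:=\sum_lH_lV_l\in\mathcal C,\quad\|V_l\|^2\le P_l,\tag{11}$$
where $\rho_l,\eta_l,P_l>0$. After normalizing the noise and the phases, the signal-to-interference-plus-noise ratio targets $\gamma_k$ define the convex set
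$$\mathcal C=\Big\{B:\ \operatorname{Re}B_{kk}\ge\sqrt{\gamma_k}\Big(1+\sum_{j\ne k}|B_{kj}|^2\Big)^{1/2},\ k=1,\dots,K\Big\}.$$
Let $\bar P=\max_l(\rho_l+P_l/\eta_l)$ be the largest power that one RRH can consume.

### 5.1 An Additive Approximation Guarantee

Assume that (11) is feasible, and rescale so that $P_l=1$ and $\bar P=1$. Then (11) has the form (3) with $f=0$, $c_l=\|V_l\|$ and $D_l=[0,1]$.

The matrix $B$ has $2K^2$ real coordinates, so the Shapley–Folkman argument bounds the gap by $2K^2$. That argument rescales the matrices $V_l$. We improve it by also changing their directions. Our use of second-order conditions is in the spirit of the lower bound theory of X. Chen, F. Xu and Y. Ye [8].

**Lemma 6.** *For the normalized problem, $\Delta\le3K$.*

*Proof.* Let $q$ be a test family with relaxed minimizer $\bar t$, and put $e_l=e(q_l)\le1$. If $q_l(\bar t_l)=\check q_l(\bar t_l)$, set $a_l=b_l=\bar t_l$ and $\theta_l=\check q_l$. Otherwise $e_l>0$, and $\bar t_l$ lies in a nondegenerate interval $[a_l,b_l]$ as in §1.2. On this interval put
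$$\theta_l(t)=\check q_l(t)+2e_l(\sqrt y-y),\qquad y=\frac{t-a_l}{b_l-a_l}.$$
Let $(V,t)$ minimize $\sum_l\theta_l(t_l)$ subject to $\sum_lH_lV_l\in\mathcal C$ and $\|V_l\|\le t_l\in[a_l,b_l]$. Let $I=\{l:a_l<t_l<b_l\}$. We have $\check q_l\le\theta_l\le\check q_l+e_l/2$, and $\theta_l=q_l$ at the endpoints. Comparing with $\bar t$ gives
$$\operatorname{gap}(q)\le\frac12\sum_le_l+\sum_{l\in I}e_l.$$
It remains to show that $\sum_{l\in I}e_l\le3K$.

Let $l\in I$. The function $\theta_l$ is strictly concave and $t_l$ can be increased, so optimality forces $\theta_l'(t_l)>0$. Consequently $\|V_l\|=t_l>0$. With $\delta=b_l-a_l$, we have $t_l\ge\delta y$ and
$$\delta\,\theta_l'(t_l)\le1-2e_l+e_ly^{-1/2}\le y^{-1/2},\qquad-\delta^2\theta_l''(t_l)=\tfrac12e_ly^{-3/2}.$$
Therefore
$$\kappa_l:=-t_l\theta_l''(t_l)/\theta_l'(t_l)\ge e_l/2.$$

The matrices $(V_l)_{l\in I}$ locally minimize $\sum_I\theta_l(\|V_l\|)$ with $\sum_IH_lV_l$ held fixed. Put $\mu_l=\theta_l'(t_l)/t_l$ and $U_l=V_l/t_l$, and use the real trace inner product. The second-order necessary condition in the direction $(\mu_l^{-1/2}E_l)_{l\in I}$ reads
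$$\sum_{l\in I}\|E_l\|^2\ge\sum_{l\in I}(1+\kappa_l)\langle U_l,E_l\rangle^2\quad\text{whenever}\quad\sum_{l\in I}\mu_l^{-1/2}H_lE_l=0.\tag{12}$$
Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the kernel of $[\mu_l^{-1/2}H_l]_{l\in I}$. This matrix has $K$ rows, so $\operatorname{tr}\Pi\le K$.

Fix $l\in I$. Let $\hat U$ be the stacked matrix with $U_l$ in block $l$ and zeros elsewhere. Put $\zeta_l=\|\Pi\hat U\|^2$, so that $\zeta_l\le\operatorname{tr}\Pi_{ll}$, where $\Pi_{ll}$ is the diagonal block. The matrix $E=\hat U-\Pi\hat U$ satisfies the constraint in (12), and $\|E\|^2=\langle U_l,E_l\rangle=1-\zeta_l$. Hence $1-\zeta_l\ge(1+\kappa_l)(1-\zeta_l)^2$, which implies
$$\zeta_l\ge\frac{\kappa_l}{1+\kappa_l}\ge\frac{e_l}3.$$
Summing over $I$ gives $\sum_Ie_l\le3\operatorname{tr}\Pi\le3K$. ∎

This proof uses a global minimizer of a nonconvex problem. Theorem 1 converts it into a guarantee for a short sequence of convex problems.

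**Theorem 3.** *For every feasible instance of (11), Algorithm 1, with the preprocessing and postprocessing below, returns a feasible $V$ whose expected network power is at most*
$$\mathrm{OPT}+O(K\log2K)\,\bar P.$$
*It uses $O(\log2K)$ second-order cone programs, solved exactly, one linear program and polynomially many arithmetic operations. The constants are absolute.*

*Proof.* Normalize as above. Projecting the columns of $V_l$ onto the orthogonal complement of $\ker H_l$ preserves $B$ and does not increase the cost. So we may assume $N_l\le K$.

The penalty is $r_l(t)=\rho_l\mathbb I(t>0)+t^2/\eta_l$. Its envelope is linear on $[0,b_l]$, where $b_l=\min\{1,\sqrt{\rho_l\eta_l}\}$, and equals $r_l$ at $0$ and on $[b_l,1]$. The relaxation and the subproblems are thus second-order cone programs.

*Preprocessing.* Solve the relaxation. For the groups with $0<\|V_l\|<b_l$, fix the directions $V_l/\|V_l\|$ and optimize the norms over $[0,b_l]$, keeping $B$ fixed. This is a linear program with $2K^2$ real equations. An optimal vertex gives a relaxed minimizer with at most $2K^2$ such groups. In (5), use the points $0,b_l$ for these groups and a single point for each other group. Then $\nu\le2K^2$.

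*Reweighting.* Run Algorithm 1 with $\tau=1/(4K^3)$, so that $T=O(\log2K)$. By Theorem 1 and Lemma 6, we obtain a feasible $V$ with $\|V_l\|\le t_l$ and
$$\mathbb E\sum_lr_l(\hat t_l)\le J_{\rm rel}+T(3K+\tau).$$
Let $\mathcal S$ be the set of two-point groups with $\hat t_l=0$. Outside $\mathcal S$ we have $t_l\le\hat t_l$, so the true cost of group $l$ is at most $r_l(\hat t_l)$. On $\mathcal S$ we have $\|V_l\|\le\tau$, and $|\mathcal S|\le2K^2$.

*Postprocessing.* Among the columns of $[H_l]_{l\in\mathcal S}$, choose a basis $H_0$ of their span in which every column has coefficients of modulus at most $2$. This is a $2$-approximate barycentric spanner. The determinant exchange procedure of [3], which applies equally over $\mathbb C$, finds one in polynomially many operations.

Thus $H_l=H_0\Xi_l$ with $\|\Xi_l\|\le2K$. Transmit the rows of $\sum_{l\in\mathcal S}\Xi_lV_l$ from the antennas that correspond to $H_0$, and switch off all other antennas in $\mathcal S$. The matrix $B$ is unchanged. The new signals have total norm at most $2K\cdot2K^2\cdot\tau=1$, so all power limits hold. At most $K$ RRHs of $\mathcal S$ remain active, and they cost at most $K$. ∎

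The bound does not depend on the channels, on $L$ or on the numbers of antennas. It is proved relative to the relaxation, and in that form it is tight up to the logarithm. Indeed, if each user is reached by only its own RRH through a very strong channel, then all $K$ RRHs must be active, while the relaxed value is close to zero.

### 5.2 Comparison with the mixed $\ell_1/\ell_2$ algorithm

**Proposition 1.** *For every $K\ge2$ there is an instance of (11) with $\rho_l=\eta_l=P_l=1$ in which $K$ RRHs suffice, while the unique minimizer of $\sum_l\|V_l\|$ activates $K(K+1)/2$ RRHs. The $\ell_1$-algorithm of [22], with $c_l=\|V_l\|$, identical strictly increasing penalties and a common relaxation parameter, never leaves this minimizer.*

*Proof.* Let $a_l\in\mathbb R^K$ be the unit vectors $(\mathbf e_i-\mathbf e_j)/\sqrt2$, $1\le i<j\le K+1$, written in an orthonormal basis of the sum-zero hyperplane of $\mathbb R^{K+1}$. The matrices $a_la_l^{\mathsf T}$ are linearly independent, because in the original coordinates each has its own off-diagonal entry. Their sum is $\frac{K+1}2I$.

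Take $H_l=Ma_l$ with $M$ large, and $\gamma_k=1$. Any $K$ linearly independent channels realize $B=I$ within the power limits. Every feasible $V$ satisfies
$$M\sum_l\|V_l\|\ge\operatorname{Re}\operatorname{tr}B\ge K.$$
Equality holds exactly when $V_l=z_la_l^{\mathsf T}$ with $z_l\ge0$ and $B=I$. By linear independence, this means $z_l=2/(M(K+1))$ for every $l$.

All group norms are equal at this point. For any common relaxation parameter the AIR weights are therefore equal, and the subproblem returns the same point. ∎

On this instance the relaxed objective is $2\sum_l\|V_l\|$. So selecting an extreme relaxed minimizer, as in [20], also leaves an error of order $K^2$.

## 6 Conclusions

For bounded separable penalties on compact convex domains, randomized reweighting attains the worst-case relaxation gap up to a logarithmic factor and a prescribed tolerance. In the oracle model this factor has the optimal order for the reduced gap, and it is within $O(\log\log n)$ of optimal for the full gap. For beamforming, the method lowers the additive guarantee from order $K^2$ to order $K\log K$ radio heads. Several questions remain open.

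- The optimal factor in terms of $\Gamma$ lies between $\log n/\log\log n$ and $\log n$. We have not determined it.
- We do not know whether the logarithm in Theorem 3 can be removed.
- The proof needs a slow decrease of $\epsilon$. Faster schedules, and the numerical behavior of the algorithm, have not been studied here.
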